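# POISSON LOW-RANK DENOISING IN THE ANSCOMBE METRIC IS HARD IF LATTICE PROBLEMS NEED EXPONENTIAL QUANTUM TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Anscombe transform suggests that a $d\times d$ Poisson intensity matrix of rank $r$ can be denoised like a Gaussian one, with squared error about $rd$ on the transformed scale. For polynomially bounded intensities, exhaustive search achieves this up to a logarithm. We prove that no polynomial-time estimator does, assuming that a standard worst-case lattice problem needs exponential quantum time. Under this assumption, for every polynomial-time estimator there is $\gamma>0$ such that its worst-case error at rank $d^{1-\gamma}$ is at least $(1/4-o(1))d^2$ for infinitely many $d$. This is the error of the raw counts at high intensity. A polynomial gap also occurs at ranks below any fixed power of $d$. The exponent $\gamma$ is small and depends on the running time, and the hard matrices have polynomially large dynamic range.

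**Index Terms:** Low-rank matrix recovery, Poisson noise, Anscombe transform, computational lower bounds, lattices

## 1. INTRODUCTION

Let $M\in\mathbb R_+^{d\times d}$ have rank at most $r$, and let $Y\sim\mathrm{Poisson}(M)$ have independent entries. The Anscombe transform $y\mapsto\sqrt{y+3/8}$ [2] gives each large count a variance close to $1/4$. The corresponding loss is

$$\mathcal L(\hat M,M)\triangleq\sum_{i,j}\Big(\sqrt{\hat M_{ij}+c}-\sqrt{M_{ij}+c}\Big)^2,\qquad c=\tfrac38 .$$

At high intensity, the raw counts have expected loss about $d^2/4$. Under white Gaussian noise, a truncated singular value decomposition reduces the squared error from order $d^2$ to order $rd$, for every matrix of rank $r$. We ask whether a tractable estimator can do the same under Poisson noise.

Tractability is the main concern of Bohra and Rajwade [1]. They replace an intractable penalized likelihood [3] by a convex program that constrains the Anscombe residual. With $N$ measurements, this constraint bounds the transformed prediction error by $O(N)$, the same order as the error of the data. They leave lower bounds open.

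Among other results, likelihood methods reach rates close to $rd$ by searching exponentially large sets [3, 4]. Efficient estimators are known to be optimal or nearly optimal in the Frobenius norm [5] and the $\ell_1$ norm [6]. These guarantees do not give the rate $rd$ in $\mathcal L$ when intensities vary widely, and [5] asks for bounds in statistical metrics of this kind. The hardness results in [7, 8] concern algorithms that must output a low-rank fit, so they do not apply to general estimators. Lattice problems have been used to prove hardness of other estimation tasks [10, 11, 12].

Our contributions are the following.

1. We reduce a worst-case lattice problem to Poisson low-rank denoising. The estimator sees every entry and may output a matrix of any rank. We know of no earlier worst-case reduction to this problem.
2. If that lattice problem needs exponential quantum time, every polynomial-time estimator is polynomially suboptimal. At some rank $d^{1-\gamma}$, it cannot even improve on the constant $1/4$.
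3. The lower bound extends to efficiently constructible non-negative, flux-preserving operators, and to Poisson-Gaussian and quantized measurements.

The proof starts from a matrix with entries $\cos\langle a_i,s_j\rangle$, which looks random under noise if lattice problems are hard [9, 10]. Following an idea of Alman and Williams [13], we approximate it by a low-rank matrix plus a sparse one. We then show that the sparse part also has low rank if we may alter a fixed, vanishing fraction of the entries. Poisson noise lets us hide those entries by making them very bright.

## 2. THE MASK

The set of entries that stay informative is built from a graph of Alon, Moitra and Sudakov [14]. Fix positive integers $Q,h,B,b$, and put $m=BQ^h$ and $d=bm$. Index rows and columns by triples in $[b]\times[Q]^h\times[B]$.

Let $\bar D$ be the mean of $\|x-y\|^2$ for independent uniform $x,y\in[Q]^h$. Write $x\sim y$ if $\big|\|x-y\|^2-\bar D\big|\le h$. In row $(k,x,l)$ and column $(k',y,l')$, define

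$$W=(k-k')^2+\mathbf 1\{x\not\sim y\}.$$

The *mask* $\Omega$ is the zero set of $W$. The matrix $W$ has rank at most $Q^h+3$, and its entries outside $\Omega$ lie in $[1,d^2]$. A *block* is a $B\times B$ submatrix with $(k,x)$ and $(k',y)$ fixed, so $\Omega$ is a union of blocks. We write $\|S\|_\infty$ for the largest absolute entry of $S$.

**Lemma 2.1.**

1. *$(1-Q^4/h)\,md\le|\Omega|\le md$.*
2. *If every block of a matrix $S$ has rank at most $q$, then some matrix $S'$ agrees with $S$ on $\Omega$ and satisfies*
$$\operatorname{rank}S'\le 12^h q\,m/B,\qquad \|S'\|_\infty\le12^hm\,\|S\|_\infty .$$

All proofs are in Section 4.

## 3. THEORETICAL RESULTS

We first recall the facts about lattices that we use. Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice, given by a basis of $\mathrm{poly}(n)$ bits. Let $\Lambda^*$ be its dual, and let $\lambda_i$ denote successive minima. Note that $\lambda_1(\Lambda^*)\lambda_n(\Lambda)\ge1$.

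The shortest independent vectors problem $\mathrm{SIVP}_{n^9}$ asks for $n$ linearly independent vectors of $\Lambda$, each of length at most $n^9\lambda_n(\Lambda)$. Let $D_{\Lambda,\sigma}$ be the distribution on $\Lambda$ proportional to $e^{-\|x\|^2/2\sigma^2}$.

**Theorem 3.1** (Regev [9], Lemmas 2.5, 2.11, 3.2, 3.14 and Corollary 3.16, in our normalization).

1. *If $\sigma\ge2^{2n}\lambda_n(\Lambda)$, then $D_{\Lambda,\sigma}$ can be sampled in polynomial time, within total variation $2^{-\Omega(n)}$.*
2. *Let $\rho<\lambda_1(\Lambda^*)/2$. Suppose an oracle returns the closest vector of $\Lambda^*$ to any point within distance $\rho$ of $\Lambda^*$. Then a polynomial-time quantum algorithm with this oracle samples $D_{\Lambda,\sigma}$ for $\sigma=\sqrt n/(2\sqrt\pi\rho)$, within total variation $2^{-\Omega(n)}$.*
3. *If $\sqrt{2\pi}\,\sigma\ge\sqrt n/\lambda_1(\Lambda^*)$, then $\sum_{y\in\Lambda^*\setminus\{0\}}e^{-2\pi^2\sigma^2\|y\|^2}\le2^{-n}$.*
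4. *If $\sigma\ge n\lambda_n(\Lambda)$, then with probability $1-2^{-\Omega(n)}$, a set of $n^2$ samples from $D_{\Lambda,\sigma}$ spans $\mathbb R^n$ and has all lengths at most $\sqrt{2\pi n}\,\sigma$.*

Let $\mathcal M_d(r)$ be the set of $d\times d$ matrices with rank at most $r$ and entries in $[0,d^{12}]$. For a possibly randomized estimator $\hat M$, define

$$\mathcal R_d(\hat M,r)\triangleq\sup_{M\in\mathcal M_d(r)}\mathbb E\,\mathcal L(\hat M(Y),M).$$

Our main result is an unconditional reduction.

**Theorem 3.2.** *There are absolute constants $\alpha_0,C>0$ such that, for every $\theta\in(0,1]$ and $\alpha\in(0,\alpha_0)$, there is $\gamma\in(0,\theta)$ with the following property. Suppose an estimator runs in time $d^K$ and, for some $\varepsilon>0$ and all large $d$, satisfies*

$$\mathcal R_d(\hat M,d^{\theta-\gamma})\le\big(\tfrac14-\varepsilon\big)d^{1+\theta}.\tag{1}$$

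*Then, for all large $n$, a quantum algorithm solves $\mathrm{SIVP}_{n^9}$ on every $n$-dimensional lattice in time $e^{(K+C)\alpha n}$, with probability $1-o(1)$.*

The next assumption is a standard one in lattice cryptography.

**Hypothesis (L).** For some $\delta_0>0$, no quantum algorithm solves $\mathrm{SIVP}_{n^9}$ on all lattices in time $e^{\delta_0n}$.

**Corollary 3.3.** *Assume (L). For every $K\ge1$ and $\theta\in(0,1]$, there is $\gamma\in(0,\theta)$ such that every estimator running in time $d^K$ has*

$$\limsup_{d\to\infty}\frac{\mathcal R_d(\hat M,d^{\theta-\gamma})}{d^{1+\theta}}\ge\frac14 .$$

*In contrast, an exhaustive search has risk $O(d^{1+\theta-\gamma}\log d)$ on the same class.*

**Remarks:**

1. For $\theta=1$, the lower bound is the high-intensity risk of the raw counts. Under (L), the $O(N)$ prediction guarantee implicit in [1] therefore has the best possible order among time-$d^K$ estimators, for $N=d^2$ direct observations and rank $d^{1-\gamma}$.
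2. Small $\theta$ gives ranks $r$ below any fixed power of $d$. At those ranks the efficient risk is at least $r^{1+\Omega(1)}d$ infinitely often, while the minimax risk is $O(rd\log d)$.
3. The proof works for any fixed offset $c\ge0$. This includes the Hellinger loss and the generalized Anscombe transform.
4. Let $\mathcal A$ be non-negative, flux-preserving and constructible in polynomial time. One can simulate $\mathrm{Poisson}(\mathcal A(M))$ from $Y$ by routing each photon independently, and can then add Gaussian noise and quantize. The lower bound thus applies to estimators that use such measurements. The upper bound need not.
5. The exponent is small. For $\theta=1$, the proof gives $\gamma=\alpha^{13+o(1)}$ as $\alpha\to0$. The result says nothing about bounded rank, bounded dynamic range or the Frobenius loss.

## 4. PROOFS

For non-negative matrices, put $H^2(M,M')=\sum_{i,j}(\sqrt{M_{ij}}-\sqrt{M'_{ij}})^2$. Then $\mathcal L\le H^2$. The two Poisson laws have Hellinger affinity $e^{-H^2/2}$, so their total variation distance is at most $H$.

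Limits are taken as $n\to\infty$ with $\theta,\alpha,\varepsilon,c$ fixed, and exponents written $O(1)$ are absolute. Algorithms use real numbers rounded to $\mathrm{poly}(n)$ bits, which changes the relevant probabilities negligibly.

### 4.1. Proof of Lemma 2.1

The variance of $\|x-y\|^2$ is at most $hQ^4$, so part 1 follows from Chebyshev's inequality.

For part 2, we first decompose the bipartite graph $\{(x,y):x\sim y\}$ as in [14]. Group its edges by the sum $x+y$. This gives at most $(2Q)^h$ matchings. Two edges $(x,y)$ and $(x',y')$ in one matching satisfy $\|x-y'\|=\|x'-y\|$ and

$$\|x-x'\|^2+\|x-y'\|^2=\tfrac12\|x-y\|^2+\tfrac12\|x'-y'\|^2 .$$

Hence $x\sim y'$ or $x'\sim y$ forces $\|x-x'\|^2\le2h$. The number of integer vectors of squared length at most $2h$ is at most

$$e^{h/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/4}\Big)^h\le6^h .$$

Greedy colouring therefore splits each matching into at most $6^h$ *induced* matchings, in which no edge of the graph joins two different matched pairs. Taking the same matching in all $b$ copies partitions the blocks of $\Omega$ into at most $(12Q)^h=12^hm/B$ induced matchings.

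Fix one of these. Factor its $t$-th block of $S$ as $U_tV_t^T$, where both factors have $q$ columns and operator norm at most $(B\|S\|_\infty)^{1/2}$. Let $U\in\mathbb R^{d\times q}$ contain each $U_t$ in the rows of its block, with zeros elsewhere. Define $V$ in the same way.

Then $UV^T$ agrees with $S$ on the blocks of this matching. It vanishes on the rest of $\Omega$, because the matching is induced. Its rank is at most $q$, and $\|UV^T\|_\infty\le B\|S\|_\infty$. Summing over the matchings gives $S'$. ∎

### 4.2. The hard matrices

Choose $\tau\in(0,1)$ with $\tau\ln(8e/\tau)=\theta\alpha/3$, and set

$$w=\tau e^{-1-2\alpha/\tau},\qquad \eta=w^2/64,\qquad\gamma=\eta/(3\alpha).$$

Note that $\eta<\theta\alpha/3$. Fix an integer $Q$ with $\theta\alpha\ln12\le(\eta/4)\ln Q$. Given $n$, take $B=\lfloor e^{\eta n}\rfloor$, let $h$ be the largest integer with $m=BQ^h\le e^{\theta\alpha n}$, and take $b=\lceil m^{1/\theta-1}\rceil$. Then

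$$d=\Theta(e^{\alpha n}),\qquad m\le d^\theta,\qquad 12^h\le e^{\eta n/4},\qquad|\Omega|=(1-o(1))\,d^{1+\theta}.\tag{2}$$

Fix a constant $\kappa\ge1$ and put $\mu(\phi)=\kappa(2+\cos\phi)$. Draw $a_1,\dots,a_d\sim\mathcal N(0,I_n)$, and draw $s_1,\dots,s_d$ uniformly from the sphere of radius $4\sqrt n$, all independently. With $\phi_{ij}=\langle a_i,s_j\rangle$, define

$$\tilde M_{ij}=\begin{cases}\mu(\phi_{ij}),&(i,j)\in\Omega,\\ d^9W_{ij},&(i,j)\notin\Omega.\end{cases}$$

**Lemma 4.1.** *With probability $1-o(1)$, there is $M\in\mathcal M_d(d^{\theta-\gamma})$ with $H^2(M,\tilde M)=O(1/d)$.*

*Proof.* With probability $1-o(1)$, all $\|a_i\|\le2\sqrt n$, and hence all $|\phi_{ij}|\le8n$.

Let $T=\lceil\tau n\rceil$, and let $f$ be the Taylor polynomial of the cosine at zero of degree less than $T$. Put $P_{ij}=f(\phi_{ij})$. Expanding in monomials of $a_i$ shows that $\operatorname{rank}P\le\binom{n+T}{T}$. Also $\|P\|_\infty\le\sum_{j\le T}(8n)^j/j!$. Both bounds are at most

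$$(8en/T)^T=O(e^{\theta\alpha n/3}).$$

On the window $|\phi|\le wn$, the approximation is accurate:

$$|f(\phi)-\cos\phi|\le(ewn/T)^T\le e^{-2\alpha n}=O(d^{-2}).\tag{3}$$

Collect the remaining errors in the matrix

$$S_{ij}=(\cos\phi_{ij}-P_{ij})\,\mathbf 1\{|\phi_{ij}|>wn\}.$$

Since $\phi_{ij}\sim\mathcal N(0,16n)$, each entry of $S$ is non-zero with probability at most $e^{-w^2n/32}\le B^{-2}$.

A block of rank at least $n$ has $n$ non-zero entries in distinct rows and distinct columns. Entries in such positions are independent, and there are at most $B^{2n}/n!$ sets of such positions. So, with probability at least $1-d^2/n!$, every block of $S$ has rank less than $n$.

Take $S'$ from Lemma 2.1 with $q=n$, and define

$$M_{ij}=d^9W_{ij}+\kappa\,(2+P_{ij}+S'_{ij}).$$

By (2), for large $n$,

$$\operatorname{rank}M\le Q^h+4+O(e^{\theta\alpha n/3})+12^hn\,m/B\le me^{-\eta n/2}\le d^{\theta-\gamma}.$$

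On $\Omega$, (3) gives $M_{ij}-\tilde M_{ij}=O(d^{-2})$, while $\tilde M_{ij}\ge1$. Outside $\Omega$, the bounds on $\|P\|_\infty$ and $\|S'\|_\infty$ give $|M_{ij}-\tilde M_{ij}|\le d^3$, while $d^9\le\tilde M_{ij}\le d^{11}$. Thus all entries of $M$ lie in $[0,d^{12}]$, and

$$H^2(M,\tilde M)\le\sum_{i,j}\frac{(M_{ij}-\tilde M_{ij})^2}{\tilde M_{ij}}=O(1/d).\qquad∎$$

### 4.3. From noisy phases to counts

The next lemma changes the noise model. It plays the role of the rejection kernels in [16].

**Lemma 4.2.** *Let $0<\beta\le n^{-2}$. There is a polynomial-time randomized map from $\mathbb R/2\pi\mathbb Z$ to $\mathbb Z_+$ with the following property for large $n$. For every $\phi$, if the input is $z=\phi+\beta g'$ with $g'\sim\mathcal N(0,1)$, then the output is within total variation $2e^{-n/2}$ of $\mathrm{Poisson}(\mu(\phi))$.*

*Proof.* For complex $\zeta$, write $\pi_\zeta(y)=e^{-\zeta}\zeta^y/y!$. Draw $g\sim\mathcal N(0,1)$, and output $0$ if $|g|>\sqrt n$. Otherwise put $\zeta=\mu(z+\mathrm i\beta g)$. Output each $y\in\{1,\dots,n\}$ with probability $\operatorname{Re}\pi_\zeta(y)$, and output $0$ with the remaining probability.

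These are valid probabilities. Since $\zeta=\mu(z)+O(n^{-3/2})$, the argument of $\pi_\zeta(y)$ is $O(n^{-1/2})$ for $y\le n$, so its real part is positive. Their sum is at most

$$e^{-\operatorname{Re}\zeta}(e^{|\zeta|}-1)\le1-e^{-3\kappa}+o(1).$$

Now condition on $g^2+g'^2\le n$, an event of probability $1-e^{-n/2}$. The law of $g'+\mathrm ig$ remains rotation invariant. The mean value property of entire functions gives

$$\mathbb E\,\pi_{\mu(\phi+\beta(g'+\mathrm ig))}(y)=\pi_{\mu(\phi)}(y).$$

The conditional output probabilities are therefore exact for $1\le y\le n$. The Poisson mass above $n$ is at most $e^{-n/2}$. ∎

### 4.4. From an estimator to a test

Put $\nu=n^{-3}$. For $u\in\mathbb R^n$, let $\mathcal P_u$ be the law of the pair

$$a=\sqrt{1-\nu^2}\,v+\nu g,\qquad z=\langle v,u\rangle+\nu g_0\pmod{2\pi},\tag{4}$$

where $v,g\sim\mathcal N(0,I_n)$ and $g_0\sim\mathcal N(0,1)$ are independent. Conditioning on $a$ gives the equivalent description

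$$a\sim\mathcal N(0,I_n),\qquad z=\sqrt{1-\nu^2}\,\langle a,u\rangle+\nu\sqrt{1+\|u\|^2}\;g'\pmod{2\pi},\tag{5}$$

with $g'$ an independent standard normal. This is the continuous learning-with-errors distribution of [10]. Let $\mathcal P_\infty$ be the law in which $z$ is uniform and independent of $a$.

Set $R_0=4\sqrt{n/(1-\nu^2)}$ and $\beta=\nu\sqrt{1+R_0^2}$. For large $n$, we have $\beta\le n^{-2}$.

**Lemma 4.3.** *Assume (1), and take $\kappa$ large enough in terms of $\varepsilon$ and $c$. There is a randomized statistic $Z\in[0,\kappa]$ of $d$ independent samples, computable in time $d^{K+O(1)}$, whose mean under $\mathcal P_u$ is a function $p(\|u\|)$. Its mean $p_\infty$ under $\mathcal P_\infty$ satisfies $p_\infty-p(R_0)\ge\varepsilon/3$ for large $n$.*

*Proof.* Given $(a_i,z_i)_{i\le d}$, compute $Z$ as follows.

1. Apply one Haar-random orthogonal matrix to all the $a_i$. This makes the mean depend only on $\|u\|$.
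2. Draw $(I,J)$ uniformly from $\Omega$. For $j\ne J$, draw $s_j$ as in Section 4.2.
3. For $(i,J)\in\Omega$, obtain $Y_{iJ}$ from $z_i$ by Lemma 4.2. Draw every other entry from $\mathrm{Poisson}(\tilde M_{ij})$, whose mean is known.
4. Run the estimator for at most $d^K$ steps. Let $X$ be $\hat M_{IJ}$ clipped to $[\kappa,3\kappa]$, or $\kappa$ if there is no output.
5. Return $Z=\big(\sqrt{X+c}-\sqrt{\mu(z_I)+c}\big)^2$.

In both cases below, $z_i=\phi_i+\beta g_i'$ for hidden phases $\phi_i$. Replacing $\mu(z_I)$ by $\mu(\phi_I)$ changes $\mathbb EZ$ by $O(\beta)$. Then replacing the outputs of Lemma 4.2 by exact Poisson variables changes it by $O(de^{-n/2})$. Both changes are $o(1)$, and we make both.

*The case $\|u\|=R_0$.* Let $s_J$ be the rotated copy of $\sqrt{1-\nu^2}\,u$. It is uniform on the sphere of radius $4\sqrt n$ and independent of the rotated $a_i$. By (5), $\phi_i=\langle a_i,s_J\rangle$. Hence $Y\sim\mathrm{Poisson}(\tilde M)$, and $(I,J)$ is independent of $(\tilde M,Y)$.

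Clipping cannot increase the error relative to $\tilde M_{IJ}$. By Lemma 4.1, we may replace $\tilde M$ by $M$, both in the law of $Y$ and in the loss, at a cost of $o(1)$. Equations (1) and (2) now give

$$p(R_0)\le\frac{\mathcal R_d(\hat M,d^{\theta-\gamma})}{|\Omega|}+o(1)\le\frac14-\varepsilon+o(1).$$

*The case $\mathcal P_\infty$.* The $\phi_i$ are independent and uniform. Given $(I,J)$, the only entry of $Y$ that carries information about $\phi_I$ is $Y_{IJ}$. So $p_\infty\ge V_\kappa-o(1)$, where $V_\kappa$ is the Bayes squared error for estimating $\sqrt{\mu(\phi)+c}$ from one count, with $\phi$ uniform.

The parameter $\vartheta=\sqrt{2+\cos\phi}$ has a smooth positive density on $(1,\sqrt3)$. For any $\epsilon'>0$, this density dominates $1-\epsilon'$ times a smooth, compactly supported density with finite Fisher information $J_0$. The family $\mathrm{Poisson}(\kappa\vartheta^2)$ has Fisher information $4\kappa$. By the van Trees inequality [17], the Bayes error for $\sqrt\kappa\,\vartheta$ is at least

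$$(1-\epsilon')\,\frac{\kappa}{4\kappa+J_0}.$$

Also $|\sqrt{\mu+c}-\sqrt\mu|\le c/(2\sqrt\kappa)$. Thus $\liminf_{\kappa\to\infty}V_\kappa\ge1/4$. Choosing $\kappa$ with $V_\kappa\ge1/4-\varepsilon/2$ completes the proof. ∎

### 4.5. From the test to a lattice decoder

This step follows the strategy of [10, 15], which locates the centre of a radial acceptance function. Those reductions are stated for polynomial time. We give a direct argument that permits $d=\Theta(e^{\alpha n})$ samples.

**Lemma 4.4.** *Assume (1). Let $\sigma\ge n^8\lambda_n(\Lambda)$ and $\rho=\sqrt{n/\pi}\,/\sigma$. Given $d^{O(1)}$ samples from $D_{\Lambda,\sigma}$ and a point $t$ within distance $\rho$ of $\Lambda^*$, one can find the closest vector of $\Lambda^*$ in time $d^{K+O(1)}$, with probability at least $1/2$.*

*Proof.* Write $t=y+\delta$ with $y\in\Lambda^*$ and $\|\delta\|\le\rho$. Put $u=2\pi\sigma\delta$, so that $\|u\|\le2\sqrt{\pi n}<R_0$.

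*Generating samples.* Fix a coordinate $k$ and a real $\xi$ with $|\xi|\le n^4$, and put $u'=u+\xi e_k$. For $x\in\Lambda$,

$$\langle x/\sigma,u'\rangle\equiv2\pi\langle x,t\rangle+\xi x_k/\sigma\pmod{2\pi}.$$

The right side is known. We can therefore evaluate (4) for $u'$, with $v$ replaced by $x/\sigma$ and $x\sim D_{\Lambda,\sigma}$.

The result is within total variation $O(2^{-n})$ of $\mathcal P_{u'}$. To see this, consider the density of $(a,z)$ before reduction modulo $2\pi$. It is a normalized sum over $x\in\Lambda$ of a Gaussian function of $x$, whose precision matrix is

$$(\sigma\nu)^{-2}(I+u'u'^T)\preceq5n^{14}\sigma^{-2}I .$$

Since $\sigma\lambda_1(\Lambda^*)\ge n^8$, Poisson summation and Theorem 3.1(3) show that this sum equals the corresponding integral divided by $\det\Lambda$, up to a factor $1\pm2^{-n}$. The same holds for the normalizing sum. The ratio of the two integrals is the density in the continuous model (4).

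*Locating $u$.* Define

$$F(\xi)=\big(p(\|u+\xi e_k\|)-p_\infty\big)^2,$$

and let $\xi$ be uniform on $[-n^4,n^4]$.

By (4), moving the parameter a distance at most $d^{-2}$ changes the law of $d$ samples by at most $n^3/d$ in total variation. Lemma 4.3 thus gives $p_\infty-p(R)\ge\varepsilon/4$ whenever $|R-R_0|\le d^{-2}$. The function $\xi\mapsto\|u+\xi e_k\|$ is 1-Lipschitz and crosses $R_0$. Therefore

$$\mathbb EF(\xi)=\Omega(d^{-2}n^{-4}).\tag{6}$$

For $R\ge n^4/2$, the noise in (5) has standard deviation at least $n/2$. Hence $|p(R)-p_\infty|=O(de^{-n^2/8})$. The function $F$ is symmetric about $-u_k$, and it is negligible wherever $|\xi+u_k|\ge n^4/2$. It follows that

$$\big|\mathbb E[(\xi+u_k)F(\xi)]\big|\le e^{-n}.\tag{7}$$

The product of two independent differences of the statistic $Z$, each comparing $\mathcal P_{u'}$ with $\mathcal P_\infty$, is a bounded unbiased estimate of $F(\xi)$. Using the lattice samples adds a bias of $O(d2^{-n})$. With $d^6$ trials, we estimate $\mathbb EF$ and $\mathbb E[\xi F]$ to within $\mathrm{poly}(n)d^{-3}$, with failure probability $o(1/n)$.

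By (6) and (7), the estimated ratio $-\mathbb E[\xi F]/\mathbb EF$ is within $\mathrm{poly}(n)/d$ of $u_k$. Doing this for every $k$ gives $\hat\delta$ with $\sigma\|\hat\delta-\delta\|\le\mathrm{poly}(n)/d$.

*Rounding.* By Theorem 3.1(4), further samples provide $n$ linearly independent vectors $x\in\Lambda$ of length at most $\sqrt{2\pi n}\,\sigma$. For each of them, $|\langle x,\hat\delta-\delta\rangle|<1/2$. Rounding $\langle x,t-\hat\delta\rangle$ therefore gives the integer $\langle x,y\rangle$. These $n$ integers determine $y$. ∎

### 4.6. Proof of Theorem 3.2

We use Regev's iteration [9]. Let $\ell$ be the greatest length in an LLL-reduced basis, so that $\lambda_n(\Lambda)\le\ell\le2^n\lambda_n(\Lambda)$. Start at $\sigma=2^{2n}\ell$, where Theorem 3.1(1) supplies samples.

Suppose we hold $d^{O(1)}$ samples at a width $\sigma\ge n^8\lambda_n(\Lambda)$. The radius $\rho$ of Lemma 4.4 is less than $\lambda_1(\Lambda^*)/2$, so the closest vector is unique and a proposed answer can be verified. The quantum sampler in Theorem 3.1(2) makes queries of $\mathrm{poly}(n)$ bits.

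Repeat Lemma 4.4 $\mathrm{poly}(n)$ times, with independent samples and coins, and take a union bound over all such queries. With probability $1-2^{-n}$, fixing those samples and coins gives a deterministic decoder that is correct on every valid query.

We may reuse this decoder as often as needed. Theorem 3.1(2) then produces a new batch of independent samples, of the same size, at width

$$\sqrt n/(2\sqrt\pi\rho)=\sigma/2 .$$

Perform $3n$ such steps. Some step reaches a width in $[\tfrac12n^8\lambda_n(\Lambda),\,n^8\lambda_n(\Lambda))$. The total probability of error up to that step is $d^{O(1)}2^{-\Omega(n)}$, which is $o(1)$ if $\alpha_0$ is small enough.

By Theorem 3.1(4), the batch at that width contains $n$ independent lattice vectors of length at most $n^9\lambda_n(\Lambda)$. Among all the lattice vectors generated, we greedily output a shortest independent set. The total time is $d^{K+O(1)}\le e^{(K+C)\alpha n}$. ∎

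### 4.7. Proof of Corollary 3.3

Choose $\alpha<\min\{\alpha_0,\delta_0/(K+C)\}$. If the limit superior were less than $1/4$, then (1) would hold, and Theorem 3.2 would contradict (L).

The upper bound is the standard argument for maximum likelihood on a net, as in [3, 4]. Let $1\le r\le d$ be an integer. Every $M\in\mathcal M_d(r)$ equals $UV^T$ for some $d\times r$ factors with entries at most $d^7$ in absolute value.

Partition the factor entries into intervals of length $d^{-50}$, and keep one member of $\mathcal M_d(r)$ from each occupied cell. The resulting set $\mathcal G$ has $\log|\mathcal G|=O(rd\log d)$. Every $M$ in the class is within $H$-distance $d^{-19}$ of some $M_0\in\mathcal G$.

Let $\hat M$ maximize the likelihood over $\mathcal G$. Under $M_0$, Markov's inequality for the square root of the likelihood ratio gives

$$\mathbb P\big(H^2(\hat M,M_0)\ge x\big)\le|\mathcal G|\,e^{-x/2}.$$

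The risk under $M_0$ is thus $O(rd\log d)$. The loss is at most $d^{14}$, and the laws under $M$ and $M_0$ differ by at most $d^{-19}$ in total variation. The same bound therefore holds under $M$. ∎

## 5. CONCLUSION

On the Anscombe scale, Poisson low-rank denoising with polynomially bounded intensities attains the Gaussian statistical rate up to a logarithm. If worst-case lattice problems need exponential quantum time, no polynomial-time estimator comes within a factor $d^{o(1)}$ of that rate at all ranks. Two questions remain open: whether the exponent of the gap can be made independent of the running time, and whether the barrier $d^2/4$ persists at much smaller ranks.

## 6. REFERENCES

[1] P. Bohra and A. Rajwade, "Poisson low-rank matrix recovery using the Anscombe transform," in *IEEE GlobalSIP*, 2018.

[2] F. J. Anscombe, "The transformation of Poisson, binomial and negative-binomial data," *Biometrika*, vol. 35, pp. 246–254, 1948.

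[3] Y. Cao and Y. Xie, "Poisson matrix recovery and completion," *IEEE Trans. Signal Processing*, vol. 64, no. 6, pp. 1609–1620, 2016.

[4] A. Soni, S. Jain, J. Haupt, and S. Gonella, "Noisy matrix completion under sparse factor models," *IEEE Trans. Information Theory*, vol. 62, no. 6, pp. 3636–3661, 2016.

[5] A. D. McRae and M. A. Davenport, "Low-rank matrix completion and denoising under Poisson noise," arXiv:1907.05325.

[6] A. Jain and A. Orlitsky, "Linear-sample learning of low-rank distributions," arXiv:2010.00064.

[7] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM J. Matrix Analysis and Applications*, vol. 32, no. 4, 2011.

[8] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, "Computational limits for matrix completion," in *COLT*, 2014.

[9] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, no. 6, 2009.

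[10] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *STOC*, 2021.

[11] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," in *NeurIPS*, 2021.

[12] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," in *TCC*, 2024.

[13] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *STOC*, 2017.

[14] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *STOC*, 2012.

[15] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for any ring and modulus," in *STOC*, 2017.

[16] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *COLT*, 2018.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
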